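# Exact Random-Order Sweeps of Sequential Clustering in Õ(√n) Parallel Time, for Few Clusters and Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential co-clustering and Hartigan's $k$-means visit the data points one at a time and update the clusters after every move. They are usually regarded as inherently sequential. We show that one sweep over the data can be reproduced in parallel, move for move. Take any $n$ integer data vectors with $\ell$ features and total magnitude $N$, any initial partition into $k$ clusters, and a uniformly random visiting order. With exact real arithmetic, our algorithm computes the sweep in expected parallel time $O(k^{3/2}\sqrt{\ell n}\,\log^6N)$, using $O(nk\ell\log N)$ work. The time is sublinear when $k^3\ell$ is smaller than $n$ by a polylogarithmic factor in $N$. No separation, margin or distributional assumption is needed. We also show that during such a sweep, the sequential rule and the nearest-centroid rule, applied to the same current clusters, disagree on only $O(k\ell\log^2N)$ points in expectation. For co-clustering this is tight up to the logarithmic factors. Both results follow from the fact that a sequential step is reversible.

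**Keywords:** information-theoretic clustering, Hartigan's method, parallel algorithms, random order, entropy

## 1. INTRODUCTION

Local search for clustering comes in two forms. A batch method, such as Lloyd's $k$-means or information-theoretic co-clustering (IT-CC) [5], sends all points to their nearest centroids at once and is easy to parallelize. A sequential method moves one point at a time to the cluster that is best for the objective. Examples are Hartigan's method [7], the sequential Information Bottleneck (sIB) [16] and sequential co-clustering (SCC) [2]. Sequential methods escape local optima that trap batch methods, but each of their decisions depends on all earlier ones.

Bekkerman and Scholz [2] addressed this conflict with *data weaving*, which optimizes disjoint pairs of clusters concurrently. Their DataLoom algorithm changes the update rule, and a full pass still contains a chain of $\Omega(n)$ consecutive steps. Their work leads to two questions, which we answer for integer data visited in uniformly random order. Throughout, $k$ is the number of clusters, $\ell$ is the number of features (column clusters, in co-clustering), and $N$ bounds the total magnitude of the data.

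- **Can the sequential algorithm itself be parallelized?** It can, when $k^3\ell$ is small compared to $n$. For every dataset and initial clustering, we compute the exact outcome of a sweep in expected parallel time $O(k^{3/2}\sqrt{\ell n}\log^6N)$, counting real arithmetic operations. The work is within a factor $O(\log N)$ of the sequential cost on dense data (Theorem 5.1).

- **How many sequential updates would the batch rule miss?** Such updates motivate the conjecture in [2] that SCC converges faster than IT-CC. We compare the two rules on the same current clusters. The expected number of disagreements in a sweep is $O(k\ell\log^2N)$ (Theorem 3.4), and for co-clustering it can be $\Omega(k\ell)$ (Proposition 3.5).

The obstacle in both questions is that worst-case data may contain many nearly tied decisions, so that one move reverses the next. We show that a random-order sweep cannot keep making fragile moves. A sequential step is a one-to-one map on the table of cluster sums, so it erases no randomness. Fragile moves force randomness from the visiting order into the table, and the table holds only $O(k\ell\log N)$ bits.

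Section 2 fixes the setting. Section 3 reviews earlier work and develops the entropy argument. Section 4 presents our algorithm, *Taper*, and Section 5 bounds its running time.

## 2. INFORMATION-THEORETIC CLUSTERING

We treat two objectives together. In both, the data are vectors $x_1,\dots,x_n\in\mathbb Z^\ell$ in a convex cone $\mathcal K$, each with a positive *mass* $w(x)$, where $w$ is linear. A cluster is represented by the sum $C$ of its points. Its centroid is $\pi(C)=C/w(C)$, and we write $p_x=\pi(x)$. The goal is to maximize $\sum_{c=1}^kF(C_c)$, where $F$ is convex and $F(0)=0$.

**Mutual information.** Each $x$ is a row of a contingency table, summed over the current column clusters. Here $\mathcal K$ is the nonnegative orthant, $w(x)=\sum_fx_f$, and
$$F(C)=\sum_fC_f\ln\frac{C_f}{w(C)}.$$
Up to scaling and an additive constant, the objective is $I(\tilde X;\tilde Y)$, as in SCC. With singleton column clusters it is $I(\tilde X;Y)$, the sIB objective without a compression term. We put
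$$D(p,q)=D_{KL}(p\|q),\qquad |v|_q^2=\sum_f v_f^2/q_f,\qquad d(p,q)=\|\sqrt p-\sqrt q\|_2 .$$

**$k$-means.** A point $z\in\mathbb Z^{\ell-1}$ is written as $x=(1,z)$, and $w$ is the first coordinate. Here $\mathcal K=\{0\}\cup\{w>0\}$ and $F(w,S)=\|S\|_2^2/(2w)$. We put
$$D(p,q)=\tfrac12\|p-q\|_2^2,\qquad |v|_q=\|v\|_2,\qquad d(p,q)=\|p-q\|_2 .$$

We assume $2\le k\le n$ and set $N=\max\{4,\ell,\sum_j\|x_j\|_1\}$, so that $n\le N$. We use $0/0=0$ and $t/0=\infty$ for $t>0$. The divergence $D$ to an empty cluster is $\infty$.

The cost of adding $x$ to a cluster $C$ is
$$\operatorname{cost}(x,C)=F(C)+F(x)-F(C+x)=w(x)\int_0^1D\big(p_x,\pi(C+\tau x)\big)\,d\tau. \tag{1}$$
By convexity of $F$, the integrand is nonincreasing in $\tau$. Therefore
$$\operatorname{cost}(x,C)\le w(x)D(p_x,\pi(C))\le\operatorname{cost}(x,C-x), \tag{2}$$
where the second inequality requires $C-x\in\mathcal K$. Differentiating $F$ twice gives
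$$\nabla^2F(C)[u,u]=\frac{|u-w(u)\pi(C)|^2_{\pi(C)}}{w(C)}. \tag{3}$$
For mutual information, (3) applies to vectors $u$ supported on the support of $C$. In both settings $d$ is a metric, $d^2$ is jointly convex, and
$$\tfrac12d(p,q)^2\le D(p,q)\le|p-q|_q^2,\qquad d(p,q)\le|p-q|_q. \tag{4}$$
For mutual information, these are the standard comparisons of the Hellinger, KL and $\chi^2$ divergences.

A *table* is a tuple $h=(C_1,\dots,C_k)$ of integer vectors in $\mathcal K$ whose sum is $\sum_jx_j$. It need not come from a partition of the data. At most $(2N+1)^{k\ell}$ tables do.

A *sweep* starts from a given partition and visits each point once. The initial cluster $a$ of a point $x$ is its *home*. At table $h$, the *sequential rule* assigns cost $\operatorname{cost}(x,C_a-x)$ to the home and $\operatorname{cost}(x,C_c)$ to each $c\ne a$. It places $x$ in the cheapest cluster and updates the table. The *nearest-centroid rule*, used by IT-CC and by Lloyd's method, minimizes $D(p_x,\pi(C_c))$ instead. Both rules break ties by the same priority order: home first, then by index.

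The visiting order is uniformly random, as in [2], and is the only source of randomness. We write $M\le n$ for the expected number of points that change cluster in the sweep.

## 3. PARALLEL CLUSTERING

### 3.1 Goals and Related Work

We want a parallel algorithm that receives the visiting order and returns exactly what the sequential sweep returns. It should use nearly linear work. Without that requirement, one could treat the sweep as a finite automaton and apply parallel prefix computation [8], with $N^{O(k\ell)}$ work.

The closest earlier work is data weaving [2]. More recently, Raff and Slawinski [14] proposed a batched form of Hartigan's method. Pfeffer et al. [13] applied Hartigan's rule to random mini-batches and reported large empirical speedups, at the price of monotonicity. We know of no earlier polynomial speedup for an exact sweep, with nearly linear work, that holds on worst-case data.

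Random order is known to make some other greedy procedures parallel, including maximal independent set [4] and pivot-based correlation clustering [12]. Our outer loop guesses decisions and keeps the verified prefix. This idea is used in optimistic concurrency control for clustering [11] and in parallel sampling [1]. Our inner loop repeatedly refines a guessed trajectory, as in [10, 17]. The analysis in [10] assumes a bound on the influence between updates. Such a bound is unavailable here, because one move can reverse a deterministic decision.

Proposition 3.1 of [2] shows that every local optimum of SCC is a local optimum of IT-CC. Related inclusions appear in [15, 18], and Lederman et al. [9] show that the difference can be extreme in high dimension. Our starting point is a one-step version of this inclusion. We combine it with the entropy method for random walks, in which slow entropy growth implies that the distribution of the walk is nearly invariant [3].

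### 3.2 Sequential Steps Are Reversible

Fix a point $x$ with home $a$. Let $T_x$ map a table to the table after the sequential step for $x$. Its domain consists of the tables with $C_a-x\in\mathcal K$. Let $\delta_c$ be the change in the table when $x$ is transferred from $a$ to $c$.

**PROPOSITION 3.1.** *The map $T_x$ is one-to-one. Moreover, if $x$ moves to $c\neq a$ at $h$, and $h+\delta_c$ is in the domain, then $x$ also moves to $c$ at $h+\delta_c$.*

PROOF. Suppose that two different tables have the same image $(C_1,\dots,C_k)$. Then $x$ was placed in two different clusters, say $b$ and $c$. Optimality of the two choices and (2) give
$$\operatorname{cost}(x,C_b-x)\le\operatorname{cost}(x,C_c)\le\operatorname{cost}(x,C_c-x)\le\operatorname{cost}(x,C_b)\le\operatorname{cost}(x,C_b-x).$$
So both choices were ties between $b$ and $c$. The priority order cannot resolve them in opposite ways.

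For the second claim, (2) shows that passing from $h$ to $h+\delta_c$ does not increase the cost of $c$ and does not decrease the cost of $a$. The other costs do not change. □

A *ray* of $x$ is a maximal sequence of tables $g_1,\dots,g_L$, with $g_{i+1}=g_i+\delta_c$, at each of which $x$ moves to $c\neq a$. The rays of $x$ are disjoint and have length at most $N$. A move made at $g_i$ has *rank* $i$. Thus a move of high rank would still be made if many copies of $x$ were first transferred from its target to its home.

The first table of a ray is not in the image of $T_x$. It cannot result from $x$ staying, since $x$ moves at $g_1$. If it resulted from a move, Proposition 3.1 would force that move to have target $c$, contradicting maximality. Hence every distribution $\nu$ on the domain satisfies
$$(T_x\nu)(g_1)=0,\qquad (T_x\nu)(g_{i})=\nu(g_{i-1})\quad(2\le i\le L). \tag{5}$$

For the analysis, add $n$ dummy points whose steps do nothing, and visit all $2n$ points in uniformly random order. The real points still perform a random-order sweep. Let $j_t$ be the point visited at time $t$, and let $h_t$ be the table after that step. Let $\nu_{t,j}$ be the law of $h_{t-1}$ given $j_t=j$. Write $\mathrm{He}(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$, and define
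$$\mathcal E=\sum_{t=1}^{2n}\frac1{2n}\sum_j\mathrm{He}(\nu_{t,j},T_j\nu_{t,j})^2 .$$

**PROPOSITION 3.2.** $\mathcal E=O(k\ell\log^2N)$.

PROOF. Put $B=k\ell\ln(2N+1)$, so that $H(h_t)\le B$. Let
$$\alpha_t=I(j_t;h_{t-1}),\qquad \beta_t=I(j_t;h_t).$$
Since each $T_j$ is one-to-one, $H(h_t\mid j_t)=H(h_{t-1}\mid j_t)$. Therefore $\beta_t-\alpha_t=H(h_t)-H(h_{t-1})$, and
$$\sum_t\beta_t\le B+\sum_t\alpha_t. \tag{6}$$

To bound $\alpha_t$, let $R=\{j_t,\dots,j_{2n}\}$ and $r=|R|$. Given $R$ and $h_{t-1}$, the point $j_t$ is uniform in $R$. Fix a value $h$ of $h_{t-1}$ and put $q_j=2n\Pr(j_t=j\mid h)$. The $q_j$ have mean 1. Maclaurin's inequality [6] says that the mean product of $r$ distinct members of a list of nonnegative numbers is at most the $r$-th power of their mean. So $\mathbb E\prod_{j\in R}q_j\le1$ under the unconditional law of $R$. The variational inequality $\mathbb E_QG\le D_{KL}(Q\|P)+\ln\mathbb E_Pe^G$ now gives
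$$r\,D_{KL}\big(\mathrm{law}(j_t\mid h)\,\big\|\,\mathrm{law}(j_t)\big)=\mathbb E\Big[\sum_{j\in R}\ln q_j\,\Big|\,h\Big]\le D_{KL}\big(\mathrm{law}(R\mid h)\,\big\|\,\mathrm{law}(R)\big).$$
Averaging over $h$ yields $\alpha_t\le I(R;h_{t-1})/r\le B/r$. Thus $\sum_t\alpha_t\le B(1+\ln 2n)$.

Let $\mu_t$ be the law of $h_t$. Since $\mathrm{He}^2\le D_{KL}$, the mean over $j$ of $\mathrm{He}(\nu_{t,j},\mu_{t-1})^2$ is at most $\alpha_t$. Likewise the mean of $\mathrm{He}(T_j\nu_{t,j},\mu_t)^2$ is at most $\beta_t$. Half of the points are dummies, which share one law $\nu_{t,j}=T_j\nu_{t,j}$. Hence
$$\mathrm{He}(\mu_{t-1},\mu_t)\le\sqrt{2\alpha_t}+\sqrt{2\beta_t}.$$
By the triangle inequality, the $t$-th term of $\mathcal E$ is at most
$$(1+\sqrt2)^2\big(\sqrt{\alpha_t}+\sqrt{\beta_t}\big)^2\le12(\alpha_t+\beta_t).$$
Summing over $t$ and using (6) finishes the proof. □

The next proposition turns a deterministic estimate along a single ray into a bound for the whole sweep.

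**PROPOSITION 3.3.** *(a) The expected number of moves of rank 1 is at most $\mathcal E$.*

*(b) Suppose that a move of $x$ at table $h$ is charged $\phi(x,h)\ge0$, and that the charges along every ray sum to at most $K$. Then the expected total charge of the sweep is at most $2K\sqrt{M\mathcal E}$.*

PROOF. For a time $t$, a real point $j$ and one of its rays, put $a_i=\sqrt{\nu_{t,j}(g_i)}$ and $a_0=0$. Let $\sum^*$ denote summation over $t$, $j$ and the rays of $j$, with weight $1/(2n)$. By (5) and the definition of $M$,
$$\sum\nolimits^*\sum_i(a_i-a_{i-1})^2\le\mathcal E,\qquad \sum\nolimits^*\sum_ia_i^2=M.$$
The terms with $i=1$ in the first sum give (a).

For (b), the expected charge is at most $K\sum^*\max_ia_i^2$. On each ray,
$$\max_ia_i^2\le\sum_i|a_i-a_{i-1}|\,(a_i+a_{i-1}).$$
Apply Cauchy–Schwarz to the whole sum, and use $\sum_i(a_i+a_{i-1})^2\le4\sum_ia_i^2$. □

### 3.3 Sequential versus Batch Updates

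**THEOREM 3.4.** *Fix any dataset and initial partition as in Section 2. In a random-order sweep, the expected number of steps at which the nearest-centroid rule, applied to the current table, disagrees with the sequential rule is $O(k\ell\log^2N)$.*

PROOF. Let $h=(C_1,\dots,C_k)$ be the current table, and let the sequential rule choose $c$ for $x$. Suppose that $x$ either stays or makes a move of rank at least 2. In both cases $h$ is the result of a sequential step that places $x$ in $c$. So (2) gives, for every $b\neq c$,
$$w(x)D(p_x,\pi(C_c))\le\operatorname{cost}(x,C_c-x)\le\operatorname{cost}(x,C_b)\le w(x)D(p_x,\pi(C_b)).$$
The middle inequality is strict if $b$ has priority over $c$. The nearest-centroid rule therefore chooses $c$ too. Every disagreement is thus a move of rank 1, and Propositions 3.2 and 3.3(a) apply. □

**PROPOSITION 3.5.** *For mutual information, odd $k\ge3$, $\ell\ge7$ and $n\ge k\ell$, there are instances with $N=n^{O(1)}$ on which every visiting order produces $\Omega(k\ell)$ disagreements.*

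PROOF. Put $g=(k-1)/2$, $q=\ell-3$, $A=10k\ell$ and $W=A(g+1)+1$. For $1\le i\le g$, group $i$ consists of the $q$ rows
$$\big(Ai,\ A(g+1-i),\ e_f,\ 0\big),\qquad 1\le f\le q,$$
where $e_f$ is a unit vector of length $q$. Each group starts in two clusters, of sizes $q-1$ and 1. All remaining rows equal $(0,\dots,0,W)$ and form the last cluster, which is a group of its own. They have home cost zero and stay.

Every row has mass $W$. By (1) and Pinsker's inequality for the first feature, joining a nonempty cluster of another group costs at least $A^2/(2W)\ge5\ell$. Within group $i$, joining $s$ other rows costs $(s+1)\ln(s+1)-s\ln s$. This increases with $s$ and is at most $1+\ln\ell$.

The sweep therefore balances the two clusters of each of the $g$ groups, making $\lfloor q/2\rfloor-1$ moves per group. In each move the target lacks the row's feature $f$, so its divergence is infinite and the nearest-centroid rule rejects it. □

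## 4. THE TAPER ALGORITHM

Taper works in *stages*. A stage predicts the decisions for a block of upcoming points and checks all predictions in parallel. It keeps everything up to the first error, which it corrects. The outcome is exact whatever the predictions are, so the task is to make them right for long stretches.

> **Input:** data, initial partition, visiting order
> **Output:** the partition produced by the sweep
>
> **While** unvisited points remain, begin a stage at the current table $h$:
> 1. Set $s=1$.
> 2. Run Algorithm 2 from $h$ on the next $s$ points, or on all remaining points if there are fewer.
> 3. By prefix sums, compute the table each point would see if all earlier predictions were right. Apply the sequential rule to each point at that table.
> 4. If some result differs from its prediction, accept the results up to and including the first such point, and end the stage.
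> 5. Otherwise, if the block includes all remaining points, accept it and stop. If not, double $s$ and return to step 2.

**Algorithm 1: Outer loop.**

### 4.1 The Geometry of a Stage

Fix the table $h=(C_1,\dots,C_k)$ at the start of a stage. For a nonempty cluster $c$, let $w_c$ be its mass and $\pi_c$ its centroid. Let $\sigma_c$ be the $d$-distance from $\pi_c$ to the nearest centroid of another nonempty cluster, or 0 if there is none.

Write a change $y$ of this cluster as $y=\lambda C_c+v$, where $\lambda=w(y)/w_c$ and $v=y-w(y)\pi_c$. Define
$$\gamma_c(y)=\max\Big\{|\lambda|,\ \frac{|v|_{\pi_c}}{\sigma_cw_c},\ \max_f\frac{|v_f|}{C_{c,f}}\Big\},\qquad \|y\|_c=\frac{|v|_{\pi_c}+\sigma_c|w(y)|}{\sqrt{w_c}}. \tag{7}$$
The third term of $\gamma_c$ is omitted for $k$-means. For an empty cluster, $\gamma_c(0)=0$ and $\gamma_c(y)=\infty$ otherwise. Both functions satisfy the triangle inequality. The first measures the change relative to the cluster, and the second will measure its effect on costs.

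Set $\eta=10^{-3}$. If $\gamma_c(y)\le t\le3\eta$, the centroid of $C_c+y$ is $\pi'=\pi_c+v/((1+\lambda)w_c)$. Consequently
$$|\pi'-\pi_c|_{\pi_c}\le1.01\,t\sigma_c, \tag{8}$$
and the mass and the norm $|\cdot|_\pi$ change by factors between $0.99$ and $1.01$. For mutual information we also have $|\pi'_f-\pi_{c,f}|\le1.01\,t\pi_{c,f}$.

A cluster $c$ is *admissible* for $x$ if $\gamma_c(x)\le\eta$. An admissible cluster is a *core* for $x$ if
$$|p_x-\pi_c|_{\pi_c}\le\sigma_c/10.$$
For a given $x$ and admissible $c$, put $r_c=\|x\|_c$. Let $\psi_c(y)$ be the cost of option $c$ for $x$ when that cluster equals $C_c+y$. Thus $\psi_c(y)$ is $\operatorname{cost}(x,C_c+y-x)$ for the home and $\operatorname{cost}(x,C_c+y)$ otherwise.

**PROPOSITION 4.1.** *Consider only clusters admissible for $x$, and only arguments $y$ of $\psi_c$ with $\gamma_c(y)\le2\eta$.*

*(a) $|\psi_c(y)-\psi_c(y')|\le4r_c\|y-y'\|_c$.*

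*(b) If $c$ is not a core, then $\psi_c(y)-\psi_c(y+tx)\ge t\,r_c^2/150$ for $t\ge0$.*

*(c) If $x$ has a core, the best admissible cluster is its first core in the priority order.*

PROOF. All cluster vectors occurring in the integrals (1) have the form $C'=C_c+y''$ with $\gamma_c(y'')\le3\eta$. On this convex region, (3) and (8) give
$$\nabla^2F(C')[u,u]\le4\|u\|_c^2.$$
Put $\chi=|p_x-\pi_c|_{\pi_c}$, so that $r_c=w(x)(\chi+\sigma_c)/\sqrt{w_c}$. If $c$ is not a core, then $\sigma_c<10\chi$, and (3) and (8) also give
$$\nabla^2F(C')[x,x]\ge\big(0.94\,w(x)\chi\big)^2/w_c\ge r_c^2/150 .$$
The derivative of $\operatorname{cost}(x,C)$ in direction $u$ is $-\int_0^1\nabla^2F(C+\tau x)[x,u]\,d\tau$. Cauchy–Schwarz gives (a), and taking $u=x$ gives (b).

For (c), let $c$ be a core and $b\neq c$ be admissible. Put $\Delta=d(\pi_b,\pi_c)$, so that $\Delta\ge\max(\sigma_b,\sigma_c)$. By (1), (4) and (8), the cost of $c$ is at most $w(x)\sigma_c^2/80$. Every centroid in the region of $b$ is at distance at least $0.89\Delta$ from $p_x$, so the cost of $b$ is at least $w(x)\Delta^2/3$.

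If $\Delta>0$, then $c$ is strictly better than $b$. If $\Delta=0$, then $\sigma_b=\sigma_c=0$, and both centroids equal $p_x$ throughout their regions. Both clusters are then cores of cost zero, and priority decides. □

**PROPOSITION 4.2.** *Let $h'$ be obtained from $h$ by changes $y_c$ with $\gamma_c(y_c)\le\eta$ for all $c$. Let $\gamma'_c$ be defined from $h'$. Then $\gamma_c(u)\le2\gamma'_c(u)$ for all $u$.*

PROOF. The same clusters are nonempty in both tables. Apply (8) to $c$ and to its nearest neighbor $b$, which has $\sigma_b\le\sigma_c$. This gives $\sigma'_c\le1.01\sigma_c$. Now write
$$u-w(u)\pi_c=\big(u-w(u)\pi'_c\big)+w(u)(\pi'_c-\pi_c).$$
Since $|w(u)|\le1.01\gamma'_c(u)w_c$, the estimates at (8) bound each term of $\gamma_c(u)$ by $2\gamma'_c(u)$. □

A predicted change may leave the region where Proposition 4.1 holds, so we clip it. Given $y=\lambda C_c+v$, define $P_cy$ by the following operations.

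1. Truncate $\lambda$ to $[-\eta,\eta]$.
2. For mutual information, truncate each $v_f$ to $[-\eta C_{c,f},\eta C_{c,f}]$.
3. Scale $v$ down, if necessary, until $|v|_{\pi_c}\le\eta\sigma_cw_c$.
4. For mutual information, replace $v$ by $v-w(v)\pi_c$.

Each operation on $v$ is a projection onto a convex set in the Euclidean norm $|\cdot|_{\pi_c}$. Hence
$$\|P_cy-P_cy'\|_c\le\|y-y'\|_c,\qquad\gamma_c(P_cy)\le2\eta,\qquad P_cy=y\ \text{ if }\gamma_c(y)\le\eta. \tag{9}$$

### 4.2 The Predictor

Section 3 controls points that barely decide to move. It says nothing about points that barely decide to stay. The predictor is therefore biased toward staying, and the bias is halved in each round.

> **Input:** the table $h$ at the start of the stage, a block of points
> **Output:** a predicted cluster for each point
>
> **Initialization, for each point $x$ with home $a$:**
> - If $a$ is not admissible, predict $a$.
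> - Otherwise, if $x$ has a core, predict its first core.
> - Otherwise, predict $a$ and mark $x$ as *open*.
>
> **Main loop, for $\rho=N^3,N^3/2,N^3/4,\dots$ while $\rho\ge N^{-3}$:**
> 1. For each point, compute the changes $\hat y_1,\dots,\hat y_k$ caused by the current predictions for the points before it.
> 2. For all open points in parallel, predict the admissible cluster with the least score, breaking ties by priority. The score of the home is $\psi_a(P_a\hat y_a)-8\rho r_a$. The score of $c\neq a$ is $\psi_c(P_c\hat y_c)+8\rho r_c$.

**Algorithm 2: Predictor.**

The prediction for a point does not depend on later points. Thus every prefix of a block is handled as if it were the whole block.

Consider a move of the true sweep that takes $x$ from $a$ to $c$ and has rank $m$. Its *load* is
$$\kappa=\frac1m+\gamma_a(x)+\gamma_c(x).$$
We call it the *stage load* when $\gamma$ is defined from the table at the start of the stage. We call it the *own load* when $\gamma$ is defined from the table at which the move is made.

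**PROPOSITION 4.3.** *If the stage loads of the true moves in a block sum to at most $10^{-8}$, then Algorithm 2 predicts the whole block correctly.*

PROOF. Throughout the block, the true changes satisfy $\gamma_c(y_c)\le\eta$. Every true move has an admissible home and target. A point whose home is not admissible therefore stays, as predicted. A point with an admissible home and a core is predicted correctly by Proposition 4.1(c). Only open points remain.

If an open point has true cluster $c$ and predicted cluster $b\ne c$, define its *error* as $r_c+r_b$. We show by induction that the total error is at most $\rho$ before the round with parameter $\rho$. Admissibility gives $r_c\le2\eta\sigma_c\sqrt{w_c}\le N^{3/2}$, so the claim holds initially.

Assume it holds before some round. For any open point and any cluster $c$ admissible for it, we have $\|\hat y_c-y_c\|_c\le\rho$. By (9) and Proposition 4.1(a), the estimated cost differs from the true cost $\psi_c=\psi_c(y_c)$ by at most $4\rho r_c$. The scores therefore lie in the intervals
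$$[\psi_a-12\rho r_a,\ \psi_a-4\rho r_a]\ \text{ for the home},\qquad[\psi_c+4\rho r_c,\ \psi_c+12\rho r_c]\ \text{ for }c\ne a. \tag{10}$$
In particular, a point that truly stays is predicted to stay.

Now let an open point truly move to $c$, with rank $m$ and stage load $\kappa$. Put $t=\lfloor\eta/\kappa\rfloor$, so that $\eta/(2\kappa)\le t<m$. By the definition of rank, the point still chooses $c$ after $t$ copies of it are transferred from $c$ to $a$. The transfer changes $\gamma_a$ and $\gamma_c$ by at most $\eta$. So Proposition 4.1(b) gives
$$\psi_a-\psi_c\ge\frac{t(r_a^2+r_c^2)}{150},\qquad\psi_b-\psi_c\ge\frac{t\,r_c^2}{150}\quad\text{for admissible }b\notin\{a,c\}. \tag{11}$$

There are two ways to mispredict this point.

- If it is predicted to stay, (10) gives $\psi_a-\psi_c\le12\rho(r_a+r_c)$. By (11), its error $r_a+r_c$ is at most $3600\rho/t$.
- If it is predicted to join $b\notin\{a,c\}$, (10) gives $\psi_b-\psi_c+4\rho r_b\le12\rho r_c$. By (11), $r_c\le1800\rho/t$ and $r_b\le3r_c$. Its error is at most $7200\rho/t$.

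In both cases the error is at most $14400\rho\kappa/\eta$. The total error after the round is therefore less than $\rho/2$, which completes the induction.

After the last round the total error is below $N^{-3}$. An admissible cluster with $\sigma_c=0$ is a core, so every cluster admissible for an open point has $\sigma_c>0$. Centroids have rational coordinates with denominators at most $N$, so in fact $\sigma_c\ge1/(2N^2)$. Since $r_c\ge\sigma_c/\sqrt N$, a misprediction would have error at least $N^{-5/2}$. Hence there is none. □

### 4.3 The Number of Stages

**PROPOSITION 4.4.** *Along any ray, the own loads satisfy $\sum_i\min(1,\kappa_i)=O(k\log^2N)$.*

PROOF. Let the ray $g_1,\dots,g_L$ move $x$ from $a$ to $c$. The term $i=1$ contributes at most 1, so take $i\ge2$. At $g_i$, both $C_c-(i-1)x$ and $C_a-(L-i+1)x$ lie in $\mathcal K$. Thus the reciprocal rank, and the first and third terms of $\gamma_a(x)$ and $\gamma_c(x)$, are each at most
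$$\frac1{i-1}+\frac1{L-i+1}.$$
Together they contribute $O(\log N)$.

It remains to bound the middle term of $\gamma_b(x)$ for $b\in\{a,c\}$. Let $q_i$ be the centroid of $b$ at $g_i$, and put
$$\lambda_i=w(x)/w(C_b),\qquad s_i=\lambda_i|p_x-q_i|_{q_i}.$$
Fix another nonempty cluster $b'$, with centroid $q'_i$, and put $d_i=d(q_i,q'_i)$. The middle term is the maximum of $s_i/d_i$ over $b'$. So it suffices to prove that $\sum_i\min(1,s_i/d_i)=O(\log^2N)$ for each $b'$.

We first claim that
$$d(q_i,q_j)\le d_i+d_j. \tag{12}$$
If $b'\notin\{a,c\}$, its centroid is fixed, and (12) is the triangle inequality. Otherwise, name the indices so that $b$ holds fewer copies of $x$ at $g_i$ than at $g_j$. Then $q_j=\Phi q_i$ and $q'_i=\Phi'q'_j$, where $\Phi$ and $\Phi'$ have the form $q\mapsto(1-\theta)q+\theta p_x$ with $0\le\theta\le1$. The point $q_j$ lies on the segment from $q_i$ to $\Phi'q_j$. By joint convexity of $d^2$, distance from $q_i$ is nondecreasing along this segment, and $\Phi'$ does not increase distances. Hence
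$$d(q_i,q_j)\le d(q_i,\Phi'q_j)\le d(q_i,q'_i)+d(\Phi'q'_j,\Phi'q_j)\le d_i+d_j.$$

Next, $p_x-q_i=\lambda_iz$ for a vector $z$ that does not depend on $i$. If $z=0$, then all $s_i$ vanish and we are done. Otherwise, split $\{2,\dots,L\}$ into $O(\log N)$ intervals, on each of which $i-1$ and $L-i+1$ vary by at most a factor of 2.

On one such interval, $\lambda_i$ varies by at most a constant factor. For mutual information, so does each nonzero coordinate of $q_i$. Thus all $s_i=\lambda_i^2|z|_{q_i}$ are within a constant factor of some $s>0$. Since $|\lambda_i-\lambda_j|=|i-j|\lambda_i\lambda_j$, we get
$$d(q_i,q_j)=\Omega\big(|q_i-q_j|_{q_i}\big)=\Omega\big(|i-j|\,s\big).$$
Let $j$ minimize $d_j$ on the interval. By (12), $d_i=\Omega(|i-j|s)$. The interval therefore contributes $O(\log N)$, and the bound follows. □

**PROPOSITION 4.5.** *The expected number of stages is $O\big(1+k^{3/2}\sqrt{\ell M}\log^3N\big)$.*

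PROOF. Every stage except possibly the last ends with a misprediction. Apply Proposition 4.3 to the accepted prefix of such a stage. Its stage loads must sum to more than $10^{-8}$.

Consider the first move that takes the sum above this value. That move and all earlier moves of the stage are made at tables covered by Proposition 4.2. Their own loads therefore sum to at least $10^{-8}/2$.

So the number of stages is $O(1+\sum\min(1,\kappa))$, where the sum is over the own loads of all moves in the sweep. An own load depends only on the point and the table at which it moves. Proposition 3.3(b) thus applies, with $K=O(k\log^2N)$ from Proposition 4.4 and $\mathcal E=O(k\ell\log^2N)$ from Proposition 3.2. □

## 5. IMPLEMENTATION AND RUNNING TIME

We use a shared-memory parallel machine with concurrent reads. Arithmetic, square roots, logarithms and comparisons of real numbers are exact and take unit time.

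**THEOREM 5.1.** *For either objective of Section 2, every dataset, every initial partition and every visiting order, Taper makes exactly the decisions of the sequential sweep and uses $O(nk\ell\log N)$ work. If the order is uniformly random, its expected parallel time is*
$$O\Big(\big(1+k^{3/2}\sqrt{\ell M}\big)\log^6N\Big),$$
*where $M\le n$ is the expected number of moves.*

PROOF. Up to and including the first misprediction in a block, step 3 of Algorithm 1 evaluates the sequential rule at the true tables. Every accepted decision is therefore correct.

One predictor round, or one check, on $s$ points consists of prefix sums of $k\times\ell$ arrays and $O(k\ell)$ further operations per point. It takes $O(sk\ell)$ work and $O(\log N)$ parallel time. Each block needs $O(\log N)$ rounds, and each stage tries $O(\log N)$ blocks. A stage thus takes parallel time $O(\log^3N)$, and Proposition 4.5 gives the time bound.

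Predictions do not depend on later points, so a stage accepts at least half of its last block. The sizes of all blocks therefore sum to $O(n)$, and their total work is $O(nk\ell\log N)$.

Finally, we maintain the values $\sigma_c$ by storing the pairwise centroid distances in $k$ balanced minimum trees. Initialization costs $O(k^2\ell)=O(nk\ell)$. After a stage, each changed cluster costs $O(k\ell+k\log k)$ work to update, and each move changes two clusters. All updates for a stage take $O(\log N)$ parallel time. These costs are within the stated bounds. □

The initial partition is arbitrary, so the theorem applies to every sweep of a run that draws a fresh order each time. In co-clustering, a column sweep is the same computation with the roles of rows and columns exchanged. The multi-modal procedure of [2] optimizes one pair of modalities at a time. The theorem covers each of its sweeps once the data have been summed over the other modality's clusters.

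## 6. CONCLUSION

For fixed $k$ and $\ell$ and polynomially bounded integer data, a random-order sweep of SCC or Hartigan's method can be computed exactly in expected parallel time $\tilde O(\sqrt n)$ with nearly linear work. In the same setting, the sweep departs from the nearest-centroid rule only polylogarithmically often in expectation. Both facts come from inequality (2), the same convexity that makes every sequential local optimum a batch local optimum.

The results are asymptotic. The constants are large, we report no experiments, and the time bound gives no speedup at the scale used in [2], where $k=\ell=800$ and $n<10^6$. We also do not bound the number of sweeps. It remains open whether $k^{3/2}$ can be reduced to $k^{1/2}$, and whether nearly linear work allows parallel time below $\sqrt n$.
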